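# PAM Needs Θ(k log log k) Swaps: Tight Iteration Bounds for Prototype Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning around medoids (PAM) selects $k$ prototypes from a source set $\mathcal S$ to represent a weighted target set $\mathcal T$. It adds prototypes greedily (`BUILD`) and then repeatedly makes the best single exchange (`SWAP`). The number of exchanges is observed to be $O(k)$, but the known guarantees grow with the number of points or with the range of the distances. We determine the worst-case number of iterations that PAM needs to reach a good solution. In every metric space and from every start, $O(k\log\log k)+k\ln(1/\epsilon)$ exchanges bring the loss within a factor $5+\epsilon$ of the optimum. The same number of greedy additions brings it within a factor $1+\epsilon$ of the best loss with $k$ prototypes. Neither bound depends on $|\mathcal S|$, $|\mathcal T|$, the weights, the distances or the dimension. The term $k\log\log k$ is necessary in both. On unweighted Euclidean $k$-medoids instances, the approximation ratio can remain arbitrarily large for $\Omega(k\log\log k)$ iterations.

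## 1 Introduction

Prototypes summarize a dataset by a few actual data points, and PAM (Kaufman and Rousseeuw, 1990) is the classical way to choose them. Roy Chaudhuri et al. (2022) extended PAM to distinct source and target sets. They showed that its `BUILD` step coincides with the optimal transport method SPOTgreedy (Gurumoorthy et al., 2021), and they accelerated that step with their ProtoBandit algorithm. They left the analysis of `SWAP` open.

That work, like FastPAM1 (Schubert and Rousseeuw, 2019) and BanditPAM (Tiwari et al., 2020), lowers the price of one iteration. We ask how many iterations are needed, and whether this number is also independent of the size of the data.

**Problem setup.** Let $\mathcal S$ and $\mathcal T$ be finite subsets of a metric space with distance $d$, and let $\mathbf q$ be a probability vector on $\mathcal T$. The loss of a nonempty set $M\subseteq\mathcal S$ is
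$$L(M)=\sum_{j\in\mathcal T}q_j\,d(j,M),\qquad d(j,M)=\min_{i\in M}d(j,i).$$
This is the 1-Wasserstein distance from $\mathbf q$ to the closest distribution supported on $M$. Fix $2\le k\le|\mathcal S|$, let $O$ be an optimal set of $k$ prototypes, and put $L^*=L(O)$. The case $\mathcal S=\mathcal T$ with uniform weights is $k$-medoids clustering. We read $\log\log k$ as $\max\{1,\log_2\log_2k\}$.

ProtoBandit's guarantee concerns the similarity $1-L$, with distances scaled to $[0,1]$. It allows a loss of $1/e$ even when $L^*=0$. We seek guarantees proportional to $L^*$.

**The two steps of PAM.** A `BUILD` iteration adds the source point that lowers the loss most. A `SWAP` iteration exchanges one prototype for one source point, choosing the pair that lowers the loss most. Ties are broken arbitrarily. PAM performs $k$ `BUILD` iterations and then repeats `SWAP`. The classical analysis shows that `SWAP` reaches loss $O(L^*)$ after $O(k\log(L_0/L^*))$ iterations, where $L_0$ is the starting loss. However, `BUILD` can leave $L_0/L^*$ arbitrarily large.

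**Our contributions.** We prove the following for the unmodified algorithms.

1. From any $k$ prototypes, `SWAP` reaches loss $(5+\epsilon)L^*$ within $O(k\log\log k)+k\ln(1/\epsilon)$ iterations (Theorem 10). To our knowledge, no bound depending only on $k$ and $\epsilon$ was known.
2. `BUILD`, and hence SPOTgreedy, reaches loss $(1+\epsilon)L^*$ within the same number of iterations, without any initialization (Theorem 10).
3. For every $\alpha$ and all large $k$, there is a Euclidean $k$-medoids instance on which both PAM and `BUILD` need $\Omega(k\log\log k)$ iterations to reach loss $\alpha L^*$ (Theorem 13).

The iterated logarithm arises as follows. The best move may place a prototype near the center of a tight cluster rather than at it, because distant targets pull it away. The cluster must then be revisited. All clusters compete for the same distant targets, so the pull is scarce. We show that, in an amortized sense, each visit raises the cluster's relative error to a fixed power greater than one. Once that error is of order $1/k$, too little distant weight remains to displace a prototype.

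## 2 Related work

**PAM and local search.** Tiwari et al. (2020) cap the number of `SWAP` iterations. Following Schubert and Rousseeuw (2019), they note that $O(k)$ iterations are observed in practice. Arya et al. (2004) proved that single-swap local optima are 5-approximate and that 5 is tight. Their analysis gives the bound in terms of $\log(L_0/L^*)$ quoted above.

For $k$-means, Lattanzi and Sohler (2019) obtain a constant ratio from $O(k\log\log k)$ randomly sampled swaps after $k$-means++ seeding, and Choo et al. (2020) reduce this to $\epsilon k$. Their $\log\log k$ is the logarithm of the seeding's approximation ratio. Ours holds from arbitrarily bad starts and cannot be removed.

**Greedy selection.** After exactly $k$ iterations, `BUILD` can have ratio $\Omega(|\mathcal T|)$ (Chrobak et al., 2006). Rujeerapaiboon et al. (2022) show an unbounded ratio in scenario reduction, where the method is called forward selection. Hsu and Telgarsky (2016) prove that $O(k\log(1/\epsilon))$ greedy iterations give ratio $1+\epsilon$ when started from a constant-factor solution. They remark that starting from scratch introduces logarithms of distance ratios, and that the need for initialization may be an artifact of the analysis. Our results settle this for metric $k$-median: the price of having no initialization is $\Theta(k\log\log k)$ iterations.

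Other algorithms give nested constant-factor solutions (Mettu and Plaxton, 2003) or better ratios (for example, Cohen-Addad et al., 2025). Our subject is the behavior of PAM itself.

**Borrowed tools.** Lemma 1 uses the test swaps of Arya et al. (2004), in the form given by Gupta and Tangwongsan (2008). Lemma 2 uses the deletion bound of Chrobak et al. (2006). Lemma 5 is a standard net hierarchy (see Har-Peled and Mendel, 2006). Appendix A proves all three. Low-weight points that mislead a greedy rule also appear in lower bounds for greedy $k$-means++ (Grunau et al., 2023).

## 3 An Iteration Bound for BUILD and SWAP

### 3.1 Runs, Clusters and Levels

We write $M+s$ and $M-u$ for insertion and deletion. A *run* $M_0,M_1,\dots$ is either a sequence of `SWAP` iterations from any $k$-set, or a sequence of `BUILD` iterations from any nonempty set. If no move lowers the loss, then $M_{t+1}=M_t$. Put $L_t=L(M_t)$, and call $g_t=L_t-L_{t+1}$ the *gain*.

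In both kinds of run, a step with $g_t>0$ inserts a point $s_t\notin M_t$ and keeps a nonempty set $B_t\subseteq M_t$. Moreover,
$$M_{t+1}=B_t+s_t,\qquad L_{t+1}\le L(B_t+a)\quad\text{for all }a\in\mathcal S.\tag{1}$$

A *cluster* is a pair $(U,a)$ with $U\subseteq\mathcal T$ and center $a\in\mathcal S$. Its *weight*, its *spread* and its *residual* at time $t$ are
$$w=\sum_{j\in U}q_j,\qquad I=\sum_{j\in U}q_jd(j,a),\qquad x(t)=w\,d(a,M_t).$$
By the triangle inequality, the loss of the targets in $U$ differs from $x(t)$ by at most $I$. A *clustering* consists of at most $k$ clusters with distinct centers whose target sets partition $\mathcal T$. We index them by their centers and write $E=\sum_aI_a$.

**Lemma 1.** *For every clustering and every $t$,*
$$\sum_ax_a(t)-E\;\le\;L_t\;\le\;\sum_a\min\{x_a(t),g_t\}+6E.$$
*Also $L_t\le\beta L^*+kg_t$, where $\beta=5$ for `SWAP` and $\beta=1$ for `BUILD`.*

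The next lemma bounds how much `SWAP` loses by having to delete a prototype. Set $\rho=0$ for `BUILD`. For `SWAP`, set
$$\rho=\min\Big\{\frac{2L(A)}{k-|A|}:A\subseteq\mathcal S,\ 1\le|A|<k\Big\}.$$

**Lemma 2.** *For every $t$ and every $a\in\mathcal S$, we have $L_t-L(M_t+a)\le g_t+\rho$. Also $\sum_jq_j\big(d(j,M_{t+1})-d(j,M_t)\big)_+\le\rho$.*

The gains of `SWAP` need not decrease, so we track their running minimum. For each *level* $\ell\in\mathbb Z$, define
$$\lambda_\ell=2^{-\ell},\qquad t_\ell=\min\{t:g_t\le\lambda_\ell\},\qquad N_\ell=L_{t_\ell}/\lambda_\ell .$$
For all sufficiently negative $\ell$, we have $t_\ell=0$ and $N_\ell=2^\ell L_0$. Call $\ell$ *admissible* if $\lambda_\ell\ge L^*/k$. Every step before $t_{\ell+1}$ gains more than $\lambda_\ell/2$. Together with Lemma 1, this gives
$$t_{\ell+1}-t_\ell\le2N_\ell,\qquad\text{and}\qquad N_\ell\le6k\ \text{ for admissible }\ell.\tag{2}$$
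Our task is to show that the $N_\ell$ sum to $O(k\log\log k)$ over the admissible levels.

A cluster is *active* at level $\ell$ if $8I<x(t_\ell)\le2\lambda_\ell$. Its *charge* at that level is then $x(t_\ell)/\lambda_\ell$, which is at most 2. An inactive cluster satisfies $\min\{x(t_\ell),\lambda_\ell\}\le8I+x(t_\ell)/2$. Lemma 1 therefore gives, for every clustering,
$$L_{t_\ell}\le14E+\tfrac12(L_{t_\ell}+E)+\sum_{a\text{ active}}x_a(t_\ell).$$
Rearranging,
$$N_\ell\le29E/\lambda_\ell+2\,(\text{total charge at level }\ell).\tag{3}$$

### 3.2 Inherited and Fresh Charges

Let $(U,a)$ be active at level $\ell$, and fix a *reference time* $t^0\le t_\ell$. Let $s$ be a point of $M_{t_\ell}$ nearest to $a$. The charge is *inherited* if $s\in M_t$ for all $t^0\le t\le t_\ell$, and *fresh* otherwise.

For a fresh charge, let $\tau\in[t^0,t_\ell)$ be the last step that inserts $s$. Then $s$ is present from time $\tau+1$ through time $t_\ell$.

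**Lemma 3.** *For a fixed cluster and a fixed reference time, the inherited charges sum to at most 4.*

*Proof.* Let $\ell'\le\ell$ both carry inherited charges. The nearest prototype at time $t_\ell$ is also present at time $t_{\ell'}$, so $x(t_{\ell'})\le x(t_\ell)\le2\lambda_\ell$. The inherited charges up to $\ell$ therefore sum to at most $\sum_{\ell'\le\ell}2^{1+\ell'-\ell}=4$. ∎

A fresh charge must be caused by targets outside the cluster. Put $r=d(a,s)$ and $x=x(t_\ell)=wr$. Define the *pull* of a target $j\notin U$ by
$$\psi_j=\min\big\{2r,\ (d(j,B_\tau)-d(j,s))_+\big\}.$$
If $\psi_j>0$, then $d(j,M_{\tau+1})=d(j,s)$.

**Lemma 4.** *Every fresh charge satisfies $\sum_{j\notin U}q_j\psi_j\ge x/4$. If all targets outside $U$ are at distance at least $R\ge2r$ from $a$, then also $L_{t^0}\ge wR/16$.*

*Proof.* Write $B=B_\tau$. Suppose first that $d(a,B)\ge r$. The loss of $U$ is at least $x-I$ under $B+s$ and at most $I$ under $B+a$. By (1),
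$$\sum_{j\notin U}q_j\big(d(j,B+a)-d(j,B+s)\big)\ge x-2I\ge x/4 .$$
Each difference is at most $r$ and at most $(d(j,B)-d(j,s))_+$. Hence it is at most $\psi_j$.

Suppose next that $d(a,B)<r$. Then $d(s,B)<2r$, so $\psi_j=(d(j,B)-d(j,s))_+$. Since $\tau<t_\ell$,
$$L(B)-L(B+s)\ge g_\tau>\lambda_\ell\ge x/2 .$$
For $j\in U$ we have $d(j,B)\le r+d(j,a)$ and $d(j,s)\ge r-d(j,a)$. So $U$ contributes at most $2I<x/4$ to the left side, and the other targets contribute at least $x/4$.

For the second claim, $\psi_j\le2r$ implies that the targets with positive pull have total weight at least $w/8$. Each of them is at distance at least $R/2$ from $M_{\tau+1}$. Thus $L_{t^0}\ge L_{\tau+1}\ge wR/16$. ∎

### 3.3 Levels at Which Deletions Are Cheap

In this subsection, all levels are admissible and satisfy $\lambda_\ell\ge\rho$. We use a different clustering at each level, but draw all of them from one family of at most $2k$ clusters.

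**Lemma 5.** *There is a laminar family of at most $2k$ nonempty subsets of $O$, called cells, that contains $O$ and all singletons. Each cell $K$ has a center $a_K\in K$; write $\operatorname{rad}(K)=\max_{o\in K}d(o,a_K)$. Each cell $K\ne O$ has a number $R_K>0$ such that*

*(a) $d(o,a_K)\ge2R_K$ for all $o\in O\setminus K$, and*

*(b) some cell $K'\supsetneq K$ has $\operatorname{rad}(K')\le64R_K$.*

Assign each target $j$ to a nearest point $o_j\in O$. A cell $K$ defines the cluster $(U_K,a_K)$ with $U_K=\{j:o_j\in K\}$. By (a),
$$d(j,a_K)\ge\tfrac12d(o_j,a_K)\ge R_K\qquad\text{for all }j\notin U_K.\tag{4}$$

**The clustering at level $\ell$.** We use the maximal cells among those with $\operatorname{rad}(K)\le d(a_K,M_{t_\ell})/60$. Singletons qualify, so these cells partition $O$. Only these cells receive charges at level $\ell$. By Lemma 1, their total spread satisfies
$$E\le L^*+\tfrac1{60}\sum_Kx_K(t_\ell)\le L^*+\tfrac1{60}(L_{t_\ell}+E).$$
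Thus $E\le(60L^*+L_{t_\ell})/59$, and (3) becomes
$$N_\ell\le60L^*/\lambda_\ell+4\,(\text{total charge at level }\ell).\tag{5}$$

Cells of weight zero are never active. For the cell $O$ we use reference time 0. It has no outside targets, so by Lemma 4 it has no fresh charge. Its total charge is therefore at most 4.

**Depths.** For every other cell, let $\ell_K$ be the least integer with $\lambda_{\ell_K}\le w_KR_K$. The *depth* of $K$ at level $\ell$ is $h=\ell-\ell_K$, so that
$$2^h\lambda_\ell\le w_KR_K<2^{h+1}\lambda_\ell.\tag{6}$$
If $K$ is used at level $\ell$, then the cell $K'$ in (b) does not qualify. Hence $d(a_K,M_{t_\ell})\le61\operatorname{rad}(K')\le2^{12}R_K$. The charge of $K$ at depth $h$ is thus at most $\min\{2,2^{h+13}\}$. Its charges at depths $h<48$ sum to at most 122.

**Windows.** Set $H_0=48$ and $H_{i+1}=\lceil4H_i/3\rceil$. Let $J$ be the first index with $2^{H_J}>96k$, so $J=O(\log\log k)$. Split the remaining depths into the windows
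$$[H_0,H_1),\ \dots,\ [H_{J-1},H_J),\ [H_J,\infty).$$
For a charge of $K$ in the window starting at $H$, use the reference time $t_{\ell_K+H}$. By Lemma 3, the inherited charges of $K$ sum to at most $4(J+1)$.

By (6), an active cell of depth $h\ge48$ has its nearest prototype at distance
$$r_K\le2\lambda_\ell/w_K\le2^{1-h}R_K\le R_K/2.\tag{7}$$
A fresh charge in the last window would give $N_{\ell_K+H_J}\ge2^{H_J}/16>6k$, by (4), (7) and Lemma 4. This contradicts (2). It remains to bound the fresh charges in the finite windows, which is the main estimate.

**Lemma 6.** *For each level $\ell$ and each $h\ge48$, the fresh charges of all cells of depth $h$ at level $\ell$ sum to at most $50\cdot2^{-h/4}N_{\ell-\lfloor h/4\rfloor}$.*

*Proof.* We may assume that $h$ lies in a finite window, starting at $H$. Then $h<4H/3$, so $h-H\le\lfloor h/4\rfloor$. Put
$$\lambda=\lambda_\ell,\qquad\theta=2^{-h/2},\qquad t'=t_{\ell-\lfloor h/4\rfloor}.$$
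Let $\mathcal F$ be the set of cells in question, with $s_K,\tau_K,r_K,x_K$ as in Section 3.2. All the $\tau_K$ lie in $[t',t_\ell)$. By (a) and (7), the points $s_K$ are distinct, and hence so are the steps $\tau_K$. Since $L_{t'}\le2^{h/4}\lambda N_{\ell-\lfloor h/4\rfloor}$, it suffices to prove
$$\sum_{K\in\mathcal F}x_K\le50\,\theta L_{t'}.$$

Call $K\in\mathcal F$ *regular* if $g_{\tau_K+1}\le\lambda/\theta$. Every other cell has $x_K\le2\lambda\le2\theta g_{\tau_K+1}$. The gains from time $t'$ onward sum to at most $L_{t'}$, so these other cells contribute at most $2\theta L_{t'}$.

Let $K$ be regular and put $t=\tau_K+1$. We claim that every $K'\in\mathcal F$ already has a nearby prototype at time $t$. Adding $a_{K'}$ to $M_t$ lowers the loss by at least $x_{K'}(t)-2I_{K'}$. Activity gives $2I_{K'}<\lambda/2$, and $\rho\le\lambda$ by assumption. Lemma 2 therefore yields $x_{K'}(t)\le\lambda/\theta+3\lambda/2$. Using $w_{K'}r_{K'}\le2\lambda$ and (6), we obtain
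$$d(s_{K'},M_{\tau_K+1})\le\frac{(1/\theta+7/2)\lambda}{w_{K'}}\le2\theta R_{K'}.\tag{8}$$

Now fix a target $j$. Let $K_1,\dots,K_m$ be the regular cells on which $j$ has positive pull, in order of insertion, and suppose $m\ge1$. Put
$$D_i=d(j,s_{K_i})=d(j,M_{\tau_{K_i}+1}).$$
By (4) and (7), $D_i\ge R_{K_i}/2$.

For $i\ge2$, the point $s_{K_{i-1}}$ is kept when $s_{K_i}$ is inserted. So the pull of $j$ on $K_i$ is at most $D_{i-1}-D_i$. These bounds telescope, and (8) gives
$$D_1-D_m\le d(s_{K_m},M_{\tau_{K_1}+1})\le2\theta R_{K_m}\le4\theta D_m\le4\theta D_1.$$
By (7), the pull on $K_1$ is at most $2r_{K_1}\le8\theta^2D_1\le2\theta D_1$. The total pull of $j$ on regular cells is therefore at most
$$6\theta\max_{t'\le t\le t_\ell}d(j,M_t).$$

Every step before $t_\ell$ gains more than $\lambda\ge\rho$. The second part of Lemma 2 then gives
$$\sum_jq_j\max_{t'\le t\le t_\ell}d(j,M_t)\le L_{t'}+\rho\,(t_\ell-t')\le2L_{t'}.$$
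By Lemma 4, the regular cells contribute at most $4\cdot6\theta\cdot2L_{t'}=48\theta L_{t'}$. ∎

**Proposition 7.** *The sum of $N_\ell$ over the admissible levels with $\lambda_\ell\ge\rho$ is $O(k\log\log k)$.*

*Proof.* Fix such a level $\ell^*$. All earlier levels have the same two properties, and $\Sigma=\sum_{\ell\le\ell^*}N_\ell$ is finite. By Lemma 6, the fresh charges at these levels sum to at most $50\,\Sigma\sum_{h\ge48}2^{-h/4}\le\Sigma/8$. Summing (5) gives
$$\Sigma\le120k+4\cdot2k\,\big(122+4(J+1)\big)+\Sigma/2 .$$
Thus $\Sigma=O(k\log\log k)$, uniformly in $\ell^*$. ∎

### 3.4 Levels at Which Deletions Are Expensive

Suppose now that $\rho>0$, and consider the admissible levels with $\lambda_\ell\le\rho/32$. Here a swap may serve one cluster by abandoning another, so (8) can fail. We use a single clustering for all these levels.

Choose a nonempty $A\subseteq O$ that minimizes $L(A)+\rho|A|/4$, and assign each target to a nearest point of $A$. Comparing $A$ with $O$ and using the definition of $\rho$,
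$$E=L(A)\le L^*+\rho(k-|A|)/4\le L^*+L(A)/2 .$$
Hence $E\le2L^*$. Comparing $A$ with $A-a$ gives $w_ad(a,a')\ge\rho/4$ for distinct $a,a'\in A$. This has two consequences.

* Every target outside the cluster of $a$ is at distance at least $R_a=\rho/(8w_a)$ from $a$.
* For each $s\in\mathcal S$, at most one $a\in A$ satisfies $w_ad(a,s)\le\rho/16$.

Define $\pi(s)=\min_{a\in A}w_ad(a,s)$. The next lemma shows that the inserted points lie close to $A$ in aggregate.

**Lemma 8.** *For every admissible level with $\lambda_\ell\le\rho/32$,*
$$\sum_{t_\ell\le t<t_{\ell+1}}\min\{\pi(s_t),\lambda_\ell\}\le68\sqrt{k\lambda_\ell L^*}.$$

*Proof.* Let $t(\theta)$ be the first time with $g_t\le\theta$. Fix $\lambda_\ell/2\le\theta'<\theta\le\lambda_\ell$, and put $Y_t=\sum_a\min\{x_a(t),\theta\}$. By Lemma 1,
$$L_{t(\theta)}-L_{t(\theta')}\le Y_{t(\theta)}-Y_{t(\theta')}+7E.$$
Each step in $[t(\theta),t(\theta'))$ lowers $L$ by more than $\theta'$. It lowers at most one term of $Y$, and by at most $\theta-\min\{\pi(s_t),\theta\}$. Therefore
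$$\sum_{t(\theta)\le t<t(\theta')}\min\{\pi(s_t),\theta\}\le(\theta-\theta')\big(t(\theta')-t(\theta)\big)+14L^*.$$
Split $[\lambda_\ell/2,\lambda_\ell]$ into $m$ equal intervals and add the resulting inequalities. Since $t_{\ell+1}-t_\ell\le12k$ and $\theta\ge\lambda_\ell/2$, the sum in the lemma is at most $2(6k\lambda_\ell/m+14mL^*)$. If $L^*>0$, take $m=\lceil\sqrt{k\lambda_\ell/L^*}\rceil\le2\sqrt{k\lambda_\ell/L^*}$. If $L^*=0$, let $m\to\infty$. ∎

**Proposition 9.** *The sum of $N_\ell$ over the admissible levels with $\lambda_\ell\le\rho/32$ is $O(k\log\log k)$.*

*Proof.* The terms $29E/\lambda_\ell$ in (3) sum to $O(k)$, so it suffices to bound the charges.

Start a window at one of these levels $b$, with reference time $t_b$. Consider a fresh charge of $a$ at level $\ell$. Its prototype $s$ was inserted during $[t_{\ell'},t_{\ell'+1})$ for some $b\le\ell'<\ell$. Its residual equals $\pi(s)$ and is at most $2\lambda_\ell\le\lambda_{\ell'}$. Distinct active clusters have distinct nearest prototypes. By Lemma 8, the fresh charges at level $\ell$ sum to at most
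$$\frac1{\lambda_\ell}\sum_{\ell'=b}^{\ell-1}68\sqrt{k\lambda_{\ell'}L^*}\le\frac{240\sqrt{k\lambda_bL^*}}{\lambda_\ell}.$$
Let the window consist of the levels $\ell\ge b$ with $\lambda_\ell\ge\sqrt{\lambda_bL^*/k}$. Its fresh charges total at most $480k$. Its inherited charges total at most $4k$, by Lemma 3.

Cover the levels by consecutive windows of this kind. If $L^*=0$, one window suffices. Otherwise put $\kappa=k\lambda_b/L^*$ for the window starting at $b$. The next window starts with a value at most $\min\{\sqrt\kappa,\kappa/2\}$, and the admissible levels end when this value falls below 1. If the first window has $\kappa\le(24k)^2$, then $O(\log\log k)$ windows suffice.

If the first window has $\kappa>(24k)^2$, let $b$ be the first level after it. Then $\lambda_b<\rho/(32\cdot24k)$. If $b$ is admissible, (2) gives
$$L_{t_b}<\rho/128=w_aR_a/16\qquad\text{for every }a\in A.$$
An active cluster has $r\le2\lambda_\ell/w_a\le R_a/2$. With reference time $t_b$, Lemma 4 thus excludes every fresh charge. All remaining levels together then have charge at most $4k$. ∎

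### 3.5 The Iteration Bound

**Theorem 10 (Upper bound on the number of iterations).** *There is an absolute constant $C$ such that every run has a time $t\le Ck\log\log k$ with $g_t\le L^*/k$. Consequently, for $\epsilon\in(0,1]$ and every $t\ge Ck\log\log k+k\ln(1/\epsilon)$,*
$$L_t\le(5+\epsilon)L^*\ \text{ for SWAP},\qquad L_t\le(1+\epsilon)L^*\ \text{ for BUILD}.$$

*Proof.* At most five levels satisfy $\rho/32<\lambda_\ell<\rho$. By (2) and Propositions 7 and 9, the $N_\ell$ sum to $O(k\log\log k)$ over all admissible levels. By (2) again, $t_{\ell+1}\le Ck\log\log k$ for every admissible $\ell$.

If $L^*>0$, take the last admissible $\ell$. The gain at time $t_{\ell+1}$ is then below $L^*/k$. If $L^*=0$, the nondecreasing sequence $t_\ell$ is bounded. It is therefore eventually constant, and the gain at that time is zero.

At the time found, Lemma 1 gives $L_t-\beta L^*\le L^*$. It also gives $L_{t+1}-\beta L^*\le(1-1/k)(L_t-\beta L^*)$ at every step, which proves the second statement. ∎

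### 3.6 Practical Considerations

**Stopping rules.** The usual rule stops `SWAP` once $g_t\le\epsilon L_t/k$. After the loss reaches $6L^*$, at most $(k/\epsilon)\ln6$ further steps can occur. PAM with this rule therefore stops within $O(k\log\log k+k/\epsilon)$ iterations, and it is strongly polynomial for fixed $\epsilon$. The bound applies to any implementation that makes the same swaps, including FastPAM1, and BanditPAM whenever it agrees with PAM.

**Choice of $k$.** The `BUILD` sequence does not depend on $k$. One run thus satisfies Theorem 10 for all $k$ simultaneously.

**The best move matters.** Suppose a swap need only achieve a fraction $1-\eta$ of the best gain, where $0<\eta<1$. Place one target at $0$ on the line, and sources at $0,1,\eta,\dots,\eta^m$. A prototype at $1$ may then visit every $\eta^i$ in turn, while the other prototypes stay far away. No bound in terms of $k$ and $\eta$ is possible for such a rule.

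## 4 A Matching Lower Bound

We first build a weighted Euclidean point set $X$, which serves as both source and target set, and then remove the weights. Rescaling distances or weights does not affect a run, so we leave them unnormalized.

### 4.1 The Instance

Let $k$ be large. For $p\ge1$ put
$$r_1=2^{-8},\qquad r_{p+1}=r_p^4,\qquad b_p=r_p^{-2}=2^{4^{p+1}},\qquad\sigma_p=r_{p+1}/8 .$$
Let $P$ be the largest integer with $b_P\le k/6$, and let $n$ be the largest multiple of $b_P$ not exceeding $k/3$. Then
$$n\ge k/6,\qquad P+1=\lfloor\tfrac12\log_2\log_2(k/6)\rfloor,\qquad r_{P+1}\ge k^{-2}.\tag{9}$$

For each *phase* $p\in\{1,\dots,P\}$, split $\{1,\dots,n\}$ into consecutive *blocks* of size $b_p$. Let $\operatorname{pos}_p(i)\in\{1,\dots,b_p\}$ be the position of $i$ in its block. Define
$$\delta_{i,p}=2r_p-\operatorname{pos}_p(i)\,r_p^3\in[r_p,2r_p),\qquad\delta_{i,P+1}=r_{P+1}.$$

The set $X$ consists of the following points.

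* For each $i\le n$ there is a *site*. It has a *core* $c_i$ of weight 1, an *anchor* $v_{i,0}$ of weight $8k/r_1$, and *decoys* $v_{i,1},\dots,v_{i,P}$ of weight 0.
* Each block of phase $p$ has $128/r_p$ *satellites* of weight $r_p/4$ each. Their total weight is 32.

There are $128n\sum_pr_p\le n$ satellites. Thus at most $3n\le k$ points have positive weight, and the optimal loss is zero.

**Lemma 11.** *The points can be placed in Euclidean space, with diameter at most $\sqrt6$, so that the following hold.*

*(i) $d(c_i,v_{i,p})=\delta_{i,p+1}$ for $0\le p\le P$.*

*(ii) Points of different sites are at distance greater than 1. This distance is $\sqrt2$ if one of them is an anchor.*

*(iii) Let $z$ be a satellite of the phase-$p$ block containing $i$, and put $m=\operatorname{pos}_p(i)$. Then $d(z,v_{i,p})=2-m\sigma_p$, and $d(z,c_i)=d(z,v_{i,p'})=2-(m-1)\sigma_p$ for $p'>p$.*

*(iv) All other distances between a satellite and a site point equal 2. Distinct satellites are at distance $2$ or $\sqrt6$.*

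*Proof.* Take a unit vector $e_G$ for each block $G$, a unit vector $f_z$ for each satellite $z$, and a plane $V_i$ for each site, all mutually orthogonal. Place each satellite $z$ of $G$ at $e_G+\sqrt2f_z$.

A point of site $i$ will be a unit vector $y+\sqrt{1-\|y\|^2}\,u$. Here $y$ lies in the span of the $e_G$, and $u$ is a unit vector in $V_i$. Its distance to the satellites of $G$ is $2-\xi$ when $\langle y,e_G\rangle=2\xi-\xi^2/2$. We choose $y$ by this formula to meet (iii) and (iv).

Anchors then have $y=0$. Every site point has $\|y\|\le\sum_p2b_p\sigma_p=\sum_pr_p^2/4\le1/2$. These facts give (ii) and the diameter bound.

It remains to choose the directions $u$. The vectors $y$ of $c_i$ and $v_{i,p}$ differ in norm by at most
$$r_{p+1}/4+\sum_{p'>p}r_{p'}^2/4\le r_{p+1}/2 .$$
The function $\sqrt{1-\|y\|^2}$ is 1-Lipschitz on $\|y\|\le1/2$. Hence equal directions put the two points at distance less than $r_{p+1}$. Opposite directions put them at distance greater than 1. Fix the direction of $c_i$, and rotate that of each $v_{i,p}$ until (i) holds. ∎

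### 4.2 The Trajectory of PAM

Put $\gamma=r_{P+1}^2/2$. A `BUILD` or `SWAP` step is *$\gamma$-optimal* if its resulting loss is within $\gamma$ of the best possible for that kind of step.

**Lemma 12.** *Run `BUILD` or PAM on $X$ from the empty set, using $\gamma$-optimal steps. After each of the first $n(P+1)$ steps, the loss is at least $r_{P+1}$.*

*Proof.* **The first $n$ steps select the anchors.** Every other point is at distance at least $r_1/2$ from each anchor. Suppose the selected set consists of $m<n$ anchors. Adding a new anchor leaves the anchors at total distance $\sqrt2(n-m-1)$ from the selection. By (ii) and (iv), any other choice adds at least $r_1/2$ to this total, which costs $4k$. The other points have total loss at most $\sqrt6k$, so a new anchor is selected.

**The invariant.** From then on, the distances to the selected set are described by a phase $p$ and a counter $m_G\in\{0,\dots,b_p\}$ for each block $G$ of that phase:

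* Anchors are at distance 0.
* A core $c_i$ with $i\in G$ is at distance $\delta_{i,p+1}$ if $\operatorname{pos}_p(i)\le m_G$, and at distance $\delta_{i,p}$ otherwise.
* Satellites of $G$ are at distance $2-m_G\sigma_p$. Satellites of later phases are at distance 2.
* Satellites of an earlier phase $p'$ are at distance $0$ or $2-b_{p'}\sigma_{p'}$.

Initially $p=1$ and all counters are zero. When all counters are full and $p<P$, the same distances satisfy the invariant for phase $p+1$ with zero counters.

**Additions.** Let $G$ be a block with $m_G<b_p$, and let $i^*\in G$ have position $m_G+1$. Adding $v_{i^*,p}$ increments $m_G$ and preserves the invariant. Its gain is
$$\delta_{i^*,p}-\delta_{i^*,p+1}+32\sigma_p\ge\delta_{i^*,p}+2r_{p+1}>r_p.\tag{10}$$
We compare this with the other additions. A site point gains nothing from satellites of earlier phases. From those of later phases it gains at most $\sum_{p'>p}32b_{p'}\sigma_{p'}=4\sum_{p'>p}r_{p'}^2\le r_{p+1}$.

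1. Any other point of site $i^*$ gains nothing from the satellites of $G$. Its gain is at most $\delta_{i^*,p}+r_{p+1}$.
2. A point of the site at position $m_G+1+a$ in $G$, with $a\ge1$, gains at most
$$\delta_{i^*,p}-ar_p^3+4(a+1)r_{p+1}+r_{p+1}\le\delta_{i^*,p}.$$
3. A point of a site whose position is at most its block's counter gains at most $3r_{p+1}\le r_p/2$.
4. A satellite improves only its own distance among points of positive weight. If its phase is at least $p$, it gains at most $r_p/2$.

Each of these bounds falls short of a gain of the form (10) by at least $r_{p+1}>\gamma$. So a $\gamma$-optimal addition either increments one counter or selects a satellite of an earlier phase. Both preserve the invariant.

**Swaps.** Let $|M|=k$, and let $s$ be a best addition. At most $k$ points have positive weight, so some point of $M+s$ can be deleted at no cost. That point is not $s$, because $s$ has positive gain. The best swap is therefore exactly as good as the best addition. It follows that a $\gamma$-optimal swap consists of a $\gamma$-optimal addition and a deletion costing at most $\gamma$.

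By Lemma 11, any increase in distance is at least $r_1/2$ for an anchor, at least $r_{P+1}$ for a core, and at least $\sigma_{p'}$ for a satellite of phase $p'$. After weighting, each such increase costs at least $r_{P+1}^2>\gamma$. The deletion therefore changes none of these distances, and the invariant is preserved.

Completing all phases takes $nP$ increments, at most one per step. Throughout, every core is at distance at least $r_{P+1}$ from the selected set. ∎

**Theorem 13 (Lower bound on the number of iterations).** *For all sufficiently large $k$ and every $\alpha\ge1$, there is a set $\mathcal S=\mathcal T$ of $O(\alpha k^8)$ equally weighted points in Euclidean space with the following property. Under any tie-breaking, PAM still has loss greater than $\alpha L^*$ after its `BUILD` step and $\lfloor\frac1{13}k\log\log k\rfloor$ `SWAP` iterations. The same holds if these `SWAP` iterations are replaced by further `BUILD` iterations.*

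*Proof.* Put $\zeta=r_{P+1}^2/(4\alpha)$ and $Z=\lceil4|X|/\zeta\rceil$. Replace each point of weight $q$ by $\lfloor Zq\rfloor+1$ copies of weight $1/Z$. The loss of any selected set changes by at most $\sqrt6|X|/Z<\zeta$. Move the copies slightly to make them distinct, keeping this change below $\zeta$.

We have $|X|\le k^2$, and $X$ has total weight $O(k^2)$. By (9), $Z=O(\alpha k^6)$, so the new instance has $O(\alpha k^8)$ points. Its optimal loss is at most $\zeta$.

Identify each copy with its original. Since $2\zeta\le\gamma$, an exact step on the new instance is a $\gamma$-optimal step on $X$. By Lemma 12, the loss remains at least $r_{P+1}-\zeta>\alpha\zeta$ for $n(P+1)$ steps. Finally, (9) gives $n(P+1)-k\ge\frac1{13}k\log\log k$ for large $k$. ∎

## 5 Conclusion and Future Work

In metric spaces, the worst-case number of `SWAP` iterations needed to reach any fixed ratio above 5 is $\Theta(k\log\log k)$. The same holds for `BUILD` and any fixed ratio above 1. As a rule for solution quality, the empirical $O(k)$ estimate is thus correct up to a factor $\log\log k$, whatever the size of the data. The results are asymptotic, and we have not optimized the constants.

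We bound the time to reach a good solution, not the time to reach an exact local optimum. The proof also uses the exact triangle inequality, so it does not cover squared distances. Two natural next questions are whether `SWAP` needs only $O(k)$ iterations in fixed dimension, and whether Theorem 10 extends to exchanging several prototypes at once.

## Appendix A Proofs of Lemmas 1, 2 and 5

Fix $M=M_t$ and a clustering with center set $A$. Let $a_j$ be the center of the cluster containing $j$, and let $\eta(a)$ be a point of $M$ nearest to $a$. Then
$$d(j,\eta(a_j))\le d(j,a_j)+d(a_j,M)\le d(j,M)+2d(j,a_j).\tag{11}$$
Assign each target to one nearest point of $M$. For $u\in M$, let $E_u$ be the sum of $q_jd(j,a_j)$ over the targets assigned to $u$. Thus $\sum_uE_u=E$.

**Proof of Lemma 1.** Let $F_a$ be the current loss of the cluster of $a$, so that $|F_a-x_a(t)|\le I_a$. This gives the lower bound on $L_t$. We claim that
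$$\sum_a(F_a-g_t)_+\le\beta E.\tag{12}$$
For `BUILD`, adding $a$ shows $g_t\ge F_a-I_a$, and (12) follows.

For `SWAP`, choose $u(a)\in M$ as follows. If no other center has the same image under $\eta$, put $u(a)=\eta(a)$. Let $A'$ be the set of remaining centers. Since $|\eta(A)|\le|A|-|A'|/2$, at least $|A'|/2$ points of $M$ lie outside $\eta(A)$. Assign these points to the centers in $A'$, using each at most twice.

Consider the set $M-u(a)+a$. Send the cluster of $a$ to $a$. Send every other target $j$ assigned to $u(a)$ to $\eta(a_j)$, which differs from $u(a)$. By (11),
$$g_t\ge L(M)-L(M-u(a)+a)\ge F_a-I_a-2E_{u(a)}.$$
The first inequality also holds when $a\in M$, since the middle expression is then at most zero. Summing the positive parts of $F_a-g_t$ proves (12) with $\beta=5$.

Hence $L_t\le\sum_a\min\{F_a,g_t\}+\beta E$. Using $F_a\le x_a(t)+I_a$ gives the upper bound in the lemma. Taking the optimal clustering gives $L_t\le kg_t+\beta L^*$. ∎

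**Proof of Lemma 2.** Both claims are immediate for `BUILD`. For `SWAP`, let $A$ attain $\rho$, and cluster the targets by their nearest point of $A$. At least $k-|A|$ points $u\in M$ lie outside $\eta(A)$. By (11), deleting such a point costs at most $2E_u$. So deleting one of them costs at most $\rho$.

Inserting another point can only lower the cost of this deletion. Hence $L_{t+1}\le L(M_t+a)+\rho$ for every $a\in\mathcal S$, which is the first claim. The second is trivial if $g_t=0$. Otherwise take $a=s_t$ and use
$$\big(d(j,M_{t+1})-d(j,M_t)\big)_+\le d(j,M_{t+1})-d(j,M_t+s_t).\qquad∎$$

**Proof of Lemma 5.** Let $O_i=O$ for all integers $i$ such that $4^i$ is below the least distance in $O$. Inductively, let $O_{i+1}$ be a maximal subset of $O_i$ with pairwise distances greater than $4^{i+1}$. The parent of a point of $O_i$ is a nearest point of $O_{i+1}$, which lies within distance $4^{i+1}$. Every point of $O$ is then within $4^{i+1}/3$ of its ancestor in $O_i$.

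The cells of scale $i$ are the sets of descendants of the points of $O_i$, and those points are their centers. The cells form a laminar family, so there are fewer than $2k$ distinct ones. A cell of scale $i$ contains exactly one point of $O_i$. Since the sets $O_i$ are nested, a cell has the same center at every scale where it occurs.

For $K\ne O$, let $i$ be the largest scale at which $K$ occurs, and put $R_K=4^i/12$. The cell of scale $i+1$ containing $K$ is strictly larger and has radius at most $4^{i+2}/3=64R_K$. This proves (b).

For (a), let $o\in O\setminus K$, and let $b$ be its ancestor in $O_{i-1}$. The parent $a'$ of $b$ differs from $a_K$, so $d(b,a_K)\ge d(a',a_K)/2>4^i/2$. Thus $d(o,a_K)>4^i/2-4^i/3=2R_K$. ∎
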